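# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR A SYMMETRIC PRIMAL-DUAL PATH FOLLOWING ALGORITHM UNDER STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Sturm and Zhang analyzed a predictor-corrector algorithm for semidefinite programming that uses a shrinking neighborhood of the central path and at most $r$ corrector steps per iteration. They proved that it converges to the analytic center of the optimal set with order $2/(1+2^{-r})$, provided that the primal and dual problems are strictly feasible and have a strictly complementary solution. This paper gives a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. We show by linear algebra that the linearized centering equation is solvable at the analytic center, even when it is singular. A solution defines a straight line of almost centered points, which takes the place of the central path in the analysis. One comparison between an iterate and this line gives both the error bound and the estimate of the predictor step.

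**Key words.** Semidefinite programming, analytic center, path following, superlinear convergence.

**AMS subject classifications.** 90C22, 90C51.

## 1. Introduction

The predictor-corrector method of Mizuno, Todd and Ye [8] has several extensions to semidefinite programming (SDP). Among them is the symmetric one of Nesterov-Todd [10] and Sturm-Zhang [15]. The local analysis of these methods is harder than in linear programming. Kojima, Shida and Shindoh [5] obtained superlinear convergence for strictly complementary, nondegenerate problems by forcing the iterates to become increasingly well centered, and Potra and Sheng [13] gave a sufficient condition for it. Luo, Sturm and Zhang [7] dispensed with nondegeneracy. Assuming strict feasibility and strict complementarity, they proved that their Algorithm SDP($\epsilon$) converges to the analytic center $(X^a,Z^a)$ of the optimal set with order $2/(1+2^{-r})$ [7, Theorem 5.8].

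Their proof has two parts. The first shows that the central point $(X(\mu),Z(\mu))$ is within $O(\mu)$ of $(X^a,Z^a)$ [7, Theorem 3.5]. It sharpens estimates for the blocks of $X(\mu)$ and $Z(\mu)$ in stages, using a determinant identity, the inverse function theorem and two subsequence arguments. The second part, in six lemmas, estimates the predictor direction on the path and transfers the estimate to the iterate by comparing the scaling matrices at the two points.

Later work gave finer information on the path. Goldfarb and Scheinberg [3] studied the limits of its derivatives, and Halická [4] proved that it is analytic at $\mu=0$ under strict complementarity. Weighted paths and error bounds were treated by Preiß and Stoer [14], Lu and Monteiro [6], and Chua [2]. Analyticity implies the $O(\mu)$ bound, but quoting it moves the first part of the proof into a stronger theorem and leaves the second part in place. Other superlinear convergence results concern different algorithms and hypotheses. For example, Nesterov and Tunçel [11] require a sharp dual optimum, and Mohammad-Nezhad, Sampourmahani and Terlaky [9] analyze a higher-order method under a uniform regularity condition.

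Our aim is to prove the theorem of [7] without analyzing the central path at all. We show directly that there are directions $\dot X,\dot Z$, compatible with the linear constraints, such that
$$X^a\dot Z+\dot XZ^a=I.$$
Since $X^aZ^a=0$, it follows that
$$(X^a+\mu\dot X)(Z^a+\mu\dot Z)=\mu I+\mu^2\dot X\dot Z .$$
Thus an explicit line is centered up to $O(\mu)$, and its distance to the analytic center is $O(\mu)$ by construction. We compare each iterate with this line, in the scaling of the iterate itself. This removes the staged block estimates, the inverse function theorem, the subsequence arguments and the second scaling matrix. No result from the interior point literature is assumed, and [7, Theorem 3.5] is recovered as a corollary.

Several ingredients have earlier sources. The equation for $(\dot X,\dot Z)$ is the derivative of $XZ=\mu I$ at $\mu=0$, so its solvability also follows from [4]. The sign argument for the off-diagonal block in Lemma 3.1 is of the kind used in [1] and [7, Lemma 3.3]. Limiting tangent directions were used to locate the paths of degenerate nonlinear problems, under second-order conditions, by Wright and Orban [16] and Okuno [12]. Lemma 3.3 adapts the argument of [7, Lemma 5.3] to an inexact center. The step estimates in Section 4 are those of [15]. The comparison of the predictor with the step to $(X^a,Z^a)$ and the final computation of the order follow [7]. What we add is the direct construction of the line and the observation that it suffices for the whole local analysis.

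Section 2 states the assumptions. Section 3 constructs the line and derives the error bound. Section 4 describes the algorithm, Section 5 proves the convergence theorem, and Section 6 concludes.

**Notation.** We write $\mathcal S$ for the symmetric $n\times n$ matrices, $X\bullet Y=\operatorname{tr}X^TY$, and $\operatorname{sym}M=(M+M^T)/2$. The norm $\|\cdot\|$ is always the Frobenius norm, and $\succeq$ is the semidefinite order. For a matrix or scalar $M$, the relation $M=O(w)$ means $\|M\|\le cw$. The constant $c$ depends only on the problem data, except in Theorem 5.3, where it may also depend on the input of the algorithm. For positive scalars, $u=\Theta(w)$ means $u=O(w)$ and $w=O(u)$.

## 2. Problem setting

Given $C,A^{(1)},\dots,A^{(m)}\in\mathcal S$ and $b\in\mathbb R^m$, consider the dual pair of problems
$$\min\{C\bullet X:\ A^{(i)}\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$
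$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA^{(i)}+Z=C,\ Z\succeq0\Big\}.$$
A pair $(X,Z)$ is *feasible* if it satisfies these constraints for some $y$. It is *interior* if in addition $X,Z\succ0$. The following two assumptions are in force throughout.

**Assumption 2.1.** *An interior pair exists.*

**Assumption 2.2.** *Some feasible pair $(X^*,Z^*)$ satisfies $X^*Z^*=0$ and $X^*+Z^*\succ0$.*

Let $\mathcal A$ be the span of the $A^{(i)}$, and let $\mathcal A^\perp$ be its orthogonal complement in $\mathcal S$. Any two feasible pairs satisfy $X-X'\in\mathcal A^\perp$ and $Z-Z'\in\mathcal A$, so
$$X\bullet Z'+X'\bullet Z=X\bullet Z+X'\bullet Z'. \tag{2.1}$$
Taking for $(X',Z')$ a fixed interior pair, we find that every feasible pair satisfies
$$\|X\|+\|Z\|=O(1+X\bullet Z). \tag{2.2}$$

The ranges of $X^*$ and $Z^*$ are orthogonal complements. We work in an orthonormal basis adapted to them, with the range of $X^*$ first. For any $n\times n$ matrix $M$, let $M_B$, $M_U$ and $M_N$ be its upper left, upper right and lower right blocks. Statements about empty blocks are void.

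A feasible $X$ is optimal exactly when $X\bullet Z^*=0$, that is, when it vanishes outside $X_B$. Likewise, a feasible $Z$ is optimal exactly when it vanishes outside $Z_N$. By (2.2), both optimal sets are compact. The *analytic center* $(X^a,Z^a)$ consists of the unique maximizers of $\log\det X_B$ and $\log\det Z_N$ over these sets. Thus $X^a_B\succ0$, $Z^a_N\succ0$ and $X^aZ^a=0$. The first-order conditions are
$$\begin{aligned}(X^a_B)^{-1}\bullet H_B&=0&&\text{for all }H\in\mathcal A^\perp\text{ with }H_U=0,\ H_N=0,\\ (Z^a_N)^{-1}\bullet G_N&=0&&\text{for all }G\in\mathcal A\text{ with }G_U=0,\ G_B=0.\end{aligned} \tag{2.3}$$

For an interior pair, the eigenvalues $\lambda_i(XZ)$ are real and positive. The normalized duality gap, or simply the *gap*, and the centrality measure are
$$\mu=\frac{X\bullet Z}{n},\qquad \delta(X,Z)=\Big\|I-\frac1\mu X^{1/2}ZX^{1/2}\Big\|=\Big(\sum_{i=1}^n\big(\lambda_i(XZ)/\mu-1\big)^2\Big)^{1/2}.$$
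The *central path* consists of the interior pairs with $\delta(X,Z)=0$, or equivalently $XZ=\mu I$.

## 3. Properties of a tangent line at the analytic center

We begin with the lemma on which the rest of the analysis depends.

**Lemma 3.1.** *There exist $\dot X\in\mathcal A^\perp$ and $\dot Z\in\mathcal A$ such that*
$$X^a\dot Z+\dot XZ^a=I. \tag{3.1}$$

*Proof.* As $(\dot X,\dot Z)$ ranges over $\mathcal A^\perp\times\mathcal A$, the left side ranges over a subspace of $\mathbb R^{n\times n}$. It suffices to show that every $M\in\mathbb R^{n\times n}$ orthogonal to this subspace is orthogonal to $I$. For such an $M$ we have
$$H:=\operatorname{sym}(X^aM)\in\mathcal A^\perp,\qquad G:=\operatorname{sym}(MZ^a)\in\mathcal A.$$
Block multiplication gives $H_N=0$, $G_B=0$, $H_U=\frac12X^a_BM_U$ and $G_U=\frac12M_UZ^a_N$. Hence
$$0=H\bullet G=2H_U\bullet G_U=\tfrac12\big\|(X^a_B)^{1/2}M_U(Z^a_N)^{1/2}\big\|^2,$$
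so $M_U=0$. Now (2.3) applies to $H$ and $G$, and it gives $\operatorname{tr}M_B=0$ and $\operatorname{tr}M_N=0$. Therefore $I\bullet M=0$. □

Fix one solution of (3.1). For $\mu>0$, put
$$\tilde X=X^a+\mu\dot X,\qquad \tilde Z=Z^a+\mu\dot Z.$$

**Lemma 3.2.** *There is $\hat\mu>0$ such that, for $0<\mu\le\hat\mu$, the pair $(\tilde X,\tilde Z)$ is interior and has gap $\mu$, and $\tilde\delta:=\delta(\tilde X,\tilde Z)$ satisfies $\tilde\delta\le1$ and $\tilde\delta=O(\mu)$.*

*Proof.* The linear constraints hold by construction. The diagonal blocks of (3.1) give $\dot Z_B=(X^a_B)^{-1}\succ0$ and $\dot X_N=(Z^a_N)^{-1}\succ0$. For small $\mu$, the block $\tilde X_B$ and its Schur complement $\mu\dot X_N+O(\mu^2)$ are therefore positive definite. Thus $\tilde X\succ0$, and similarly $\tilde Z\succ0$. By (3.1),
$$\tilde X\tilde Z/\mu=I+\mu\dot X\dot Z.$$
This matrix has trace $n$, because $\dot X\bullet\dot Z=0$, and its eigenvalues are $1+O(\mu)$. □

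To compare an interior pair $(X,Z)$ with this line, we use the symmetric scaling of [10, 15]. Let $\mu$ be the gap of the pair and let $\delta=\delta(X,Z)$. The unique $D\succ0$ with $X=DZD$ is $D=Z^{-1/2}(Z^{1/2}XZ^{1/2})^{1/2}Z^{-1/2}$. We scale primal matrices $H$ and dual matrices $G$ by
$$\bar H=\mu^{-1/2}D^{-1/2}HD^{-1/2},\qquad \bar G=\mu^{-1/2}D^{1/2}GD^{1/2}.$$
Then
$$\bar H\bar G=D^{-1/2}(HG/\mu)D^{1/2},\qquad \bar H\bullet\bar G=H\bullet G/\mu. \tag{3.2}$$
In particular, scaling preserves orthogonality:
$$\|\bar H\|^2+\|\bar G\|^2=\|\bar H+\bar G\|^2\qquad(H\in\mathcal A^\perp,\ G\in\mathcal A). \tag{3.3}$$
The matrices $X$ and $Z$ have a common image $V:=\bar X=\bar Z\succ0$, and
$$\|V\|^2=n,\qquad \|V-I\|\le\|V^2-I\|=\delta. \tag{3.4}$$
If $\delta\le1/2$, it follows that $V\succeq(1-\delta)I\succeq I/2$.

**Lemma 3.3.** *Let $(X,Z)$ be interior, with $\mu\le\hat\mu$ and $\delta\le1/2$. Let $(Y,W)$ be the scaled image of the pair $(\tilde X,\tilde Z)$ with the same gap $\mu$. Then*
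$$Y-V=O(\mu+\delta),\qquad W-V=O(\mu+\delta).$$

*Proof.* Put $\lambda=1-\tilde\delta\in[0,1]$. By (3.2), the eigenvalues of $YW$ are at least $\lambda$. Hence $W\succeq\lambda Y^{-1}$, and
$$E:=Y+W-2\lambda I\succeq\lambda(Y+Y^{-1}-2I)\succeq0.$$
By (2.1), we have $V\bullet(Y+W)=2n$. Therefore
$$\tfrac12\operatorname{tr}E\le V\bullet E=2n-2\lambda\operatorname{tr}V\le2n\big(1-(1-\tilde\delta)(1-\delta)\big)\le2n(\tilde\delta+\delta).$$
Since $\|E\|\le\operatorname{tr}E$ and $\tilde\delta=O(\mu)$, we obtain
$$(Y-V)+(W-V)=E+2(\lambda I-V)=O(\mu+\delta).$$
Now apply (3.3) with $H=\tilde X-X$ and $G=\tilde Z-Z$. □

The next theorem expresses this comparison in the original variables and in the scaled ones.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, every interior pair with $\delta\le1/2$ satisfies*
$$\|X-X^a\|+\|Z-Z^a\|=O(\mu+\delta). \tag{3.5}$$
*Moreover, the scaled analytic center satisfies $\bar X^a=O(1)$, $\bar Z^a=O(1)$ and*
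$$\bar X^a+\bar Z^a=V+O(\mu+\delta). \tag{3.6}$$

*Proof.* The matrices $\bar X^a$ and $\bar Z^a$ are positive semidefinite, and (2.1) gives $V\bullet(\bar X^a+\bar Z^a)=n$. As $V\succeq I/2$, both are $O(1)$. Together with (2.2), this settles the case $\mu>\hat\mu$, in which $1+\mu=O(\mu)$.

Let $\mu\le\hat\mu$. By Lemma 3.3, $\pm(Y-V)\preceq c(\mu+\delta)V$ for a constant $c$. Undoing the scaling gives
$$\pm(\tilde X-X)\preceq c(\mu+\delta)X. \tag{3.7}$$
Here $X=O(1)$ by (2.2), and $\tilde X-X^a=\mu\dot X$. Hence $X-X^a=O(\mu+\delta)$. The same argument applies to $Z$, which proves (3.5).

By (3.1), we have $X^a\tilde Z+\tilde XZ^a=\mu I$, which scales to
$$\bar X^aW+Y\bar Z^a=I.$$
Each of $Y$, $W$ and $V$ equals $I+O(\mu+\delta)$, so (3.6) follows. □

The case $\delta=0$ yields [7, Theorem 3.5]. We record it, although it is not needed below.

**Corollary 3.5.** *Under Assumptions 2.1 and 2.2, the central pairs with $0<\mu<1$ satisfy $\|X-X^a\|+\|Z-Z^a\|=O(\mu)$. The eigenvalues of $X_B$ and $Z_N$ are $\Theta(1)$, and those of $X_N$ and $Z_B$ are $\Theta(\mu)$.*

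*Proof.* The first claim is (3.5). For small $\mu$, (3.7) gives $\frac12\tilde X\preceq X\preceq2\tilde X$, where $\tilde X_B=X^a_B+O(\mu)$ and $\tilde X_N=\mu(Z^a_N)^{-1}$. For $\mu$ bounded away from zero, both $X$ and $X^{-1}=Z/\mu$ are bounded by (2.2). The argument for $Z$ is the same. □

## 4. The predictor-corrector algorithm

At an interior pair, the Nesterov-Todd direction is defined by
$$\Delta X+D\,\Delta Z\,D=\gamma\mu Z^{-1}-X,\qquad \Delta X\in\mathcal A^\perp,\quad\Delta Z\in\mathcal A.$$
The choice $\gamma=0$ gives the *predictor*, and $\gamma=1$ gives the *corrector*. In terms of the scaled images $P$ and $Q$ of $\Delta X$ and $\Delta Z$, the equation reads
$$P+Q=\gamma V^{-1}-V. \tag{4.1}$$
The scaled images of $\mathcal A^\perp$ and $\mathcal A$ are orthogonal complements, so the direction exists and is unique. By (3.3),
$$\|PQ\|\le\tfrac12\big(\|P\|^2+\|Q\|^2\big)=\tfrac12\|\gamma V^{-1}-V\|^2. \tag{4.2}$$

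Write $(X_t,Z_t)=(X+t\Delta X,Z+t\Delta Z)$. To keep this pair interior, we use the fact that $\delta\le1/2$ implies $\det X\det Z\ge(\mu/2)^n$. Consequently:

($*$) *A limit of interior pairs with $\delta\le1/2$ is interior if its gap is positive.*

The following estimates are from [15]. We include their proof.

**Lemma 4.1.** *Let $\gamma\in\{0,1\}$, $0\le t\le1$ and $\sigma=1-t+\gamma t$. Then $X_t\bullet Z_t=n\sigma\mu$. If $(X_t,Z_t)$ is interior, then*
$$\sigma\,\delta(X_t,Z_t)\le(1-t)\delta+t^2\|PQ\|. \tag{4.3}$$
*If $\gamma=1$ and $\delta\le1/2$, then $(X_1,Z_1)$ is interior and $\delta(X_1,Z_1)\le\delta^2$.*

*Proof.* Let $M=(V+tP)(V+tQ)-\sigma I$. By (4.1), $\operatorname{sym}(PV+VQ)=\gamma I-V^2$, so
$$\operatorname{sym}M=(1-t)(V^2-I)+t^2\operatorname{sym}(PQ).$$
Thus $\operatorname{tr}M=0$, which is the first claim. If the new pair is interior, then (3.2) gives
$$\sigma^2\delta(X_t,Z_t)^2=\operatorname{tr}M^2=\|\operatorname{sym}M\|^2-\|M-\operatorname{sym}M\|^2\le\|\operatorname{sym}M\|^2,$$
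and (4.3) follows.

For $\gamma=1$ and $\delta\le1/2$, we obtain from (4.2) and $V^2\succeq I/2$ that
$$\|PQ\|\le\tfrac12\|V^{-1}(I-V^2)\|^2\le\delta^2.$$
Hence $\delta(X_t,Z_t)\le(1-t)\delta+t^2\delta^2\le1/2$ as long as the pair is interior. By ($*$), there is no first $t\in(0,1]$ at which it ceases to be interior. Taking $t=1$ finishes the proof. □

Given $\epsilon>0$ and an integer $r\ge1$, define the outer and inner neighborhood radii
$$\rho(\mu)=\min\{1/2,\ (\mu/\epsilon)^{2^{-r}}\},\qquad \beta(\mu)=\min\{1/4,\ \mu/\epsilon\}.$$
They satisfy
$$\rho(\mu)^{2^r}\le\beta(\mu)\le\rho(\mu)^2. \tag{4.4}$$
In this notation, the algorithm of [7] is as follows. We write $\mu_k$ for the gap of $(X^k,Z^k)$ and $\delta_k=\delta(X^k,Z^k)$.

**Algorithm SDP($\epsilon$).** The input is an interior pair $(X^0,Z^0)$ with $\delta_0\le1/4$, a number $\epsilon\in(0,\mu_0]$ and an integer $r\ge1$. For $k=0,1,\dots$, perform these two steps.

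1. *Predictor.* Compute the direction with $\gamma=0$ at $(X^k,Z^k)$. Let $t_k$ be the supremum of those $\tau\in[0,1)$ such that, for every $t\in[0,\tau]$, the pair $(X_t,Z_t)$ is interior and
$$\delta(X_t,Z_t)\le\rho((1-t)\mu_k). \tag{4.5}$$
Move to $(X_{t_k},Z_{t_k})$, whose gap is $\mu_{k+1}=(1-t_k)\mu_k$. If $t_k=1$, this pair is optimal; stop.
2. *Corrector.* Take full steps with $\gamma=1$ until $\delta\le\beta(\mu_{k+1})$ or $r$ steps have been taken. Call the result $(X^{k+1},Z^{k+1})$.

**Lemma 4.2.** *Every iterate $(X^k,Z^k)$ is interior and satisfies $\delta_k\le\beta(\mu_k)$. Let $\omega_k$ be the value of $\|PQ\|$ for the predictor at this iterate. Then $\omega_k\le n/2$, and if $t_k<1$,*
$$\rho(\mu_{k+1})\le\delta_k+\frac{t_k^2}{1-t_k}\,\omega_k. \tag{4.6}$$

*Proof.* The first claim holds for $k=0$, since $\beta(\mu_0)=1/4$. Suppose it holds for $k$. By (4.4), condition (4.5) holds at $t=0$, so $t_k$ is defined. The bound on $\omega_k$ follows from (4.2) and (3.4).

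Let $t_k<1$. The predicted pair is interior by ($*$). By continuity and maximality, (4.5) is an equality at $t=t_k$, so (4.3) gives (4.6). Each corrector step preserves the gap and replaces $\delta$ by at most $\delta^2$. By (4.4), at most $r$ such steps give $\delta\le\beta(\mu_{k+1})$. This completes the induction. □

The polynomial complexity bound is contained in (4.6). As long as $\mu_{k+1}\ge\epsilon/4$, the left side equals $1/2$, which forces $t_k\ge1/(2\sqrt n)$. Hence the gap is at most $\epsilon/4$ within $\lceil2\sqrt n\log(4\mu_0/\epsilon)\rceil$ iterations.

## 5. Convergence analysis

Both global and superlinear convergence follow from (4.6). For the former, the bound $\omega_k\le n/2$ is enough.

**Lemma 5.1.** *If the algorithm does not stop, then $\mu_k\to0$.*

*Proof.* Otherwise the nonincreasing sequence $\mu_k$ has a limit $\mu_\infty>0$, and $t_k=1-\mu_{k+1}/\mu_k\to0$. Since $\delta_k\le\rho(\mu_k)^2$ by (4.4), passing to the limit in (4.6) gives $\rho(\mu_\infty)\le\rho(\mu_\infty)^2$. This is impossible, because $0<\rho(\mu_\infty)\le1/2$. □

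For the rate we need a better bound on $\omega_k$, which Theorem 3.4 provides.

**Lemma 5.2.** *At every interior pair with $\delta\le1/2$, the scaled predictor direction satisfies $PQ=O(\mu+\delta)$.*

*Proof.* Since $P+Q=-V$, (3.6) gives
$$(V+P-\bar X^a)+(V+Q-\bar Z^a)=V-\bar X^a-\bar Z^a=O(\mu+\delta).$$
The two summands on the left are the images of $X+\Delta X-X^a\in\mathcal A^\perp$ and $Z+\Delta Z-Z^a\in\mathcal A$. By (3.3), each is $O(\mu+\delta)$. Using (3.6) again, we get
$$P+\bar Z^a=O(\mu+\delta),\qquad Q+\bar X^a=O(\mu+\delta).$$
Now $\bar Z^a\bar X^a=0$, $\bar Z^a=O(1)$ and $\|Q\|\le\|V\|=\sqrt n$. Hence
$$PQ=(P+\bar Z^a)Q-\bar Z^a(Q+\bar X^a)=O(\mu+\delta).\qquad\square$$

We can now prove the theorem of Luo, Sturm and Zhang.

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, Algorithm SDP($\epsilon$) either stops at $(X^a,Z^a)$ or generates an infinite sequence with $\mu_k\to0$ and*
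$$\mu_{k+1}=O\big(\mu_k^{2/(1+2^{-r})}\big),\qquad \|X^k-X^a\|+\|Z^k-Z^a\|=\Theta(\mu_k).$$
*In the latter case, the gap converges to zero and the iterates converge to the analytic center, both with Q-order at least $2/(1+2^{-r})$.*

*Proof.* Suppose that $t_k=1$ for some $k$. By (4.5), both the gap and the centrality measure of $(X_t,Z_t)$ tend to zero as $t\uparrow1$. By (3.5), the final pair is $(X^a,Z^a)$.

Otherwise $\mu_k\to0$ by Lemma 5.1. We have $\delta_k\le\mu_k/\epsilon$ by Lemma 4.2, so $\omega_k=O(\mu_k)$ by Lemma 5.2. Multiply (4.6) by $\mu_{k+1}=(1-t_k)\mu_k$. For large $k$, this gives
$$\mu_{k+1}\,(\mu_{k+1}/\epsilon)^{2^{-r}}\le\mu_k(\delta_k+\omega_k)=O(\mu_k^2),$$
which is the asserted rate. The distance from $(X^k,Z^k)$ to $(X^a,Z^a)$ is $O(\mu_k)$ by (3.5). The reverse bound follows from (2.1), which gives
$$n\mu_k=(X^k-X^a)\bullet Z^a+X^a\bullet(Z^k-Z^a).\qquad\square$$

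## 6. Conclusions

We have reproved the superlinear convergence theorem of [7] for strictly feasible, strictly complementary semidefinite programs. Without nondegeneracy, the linearized centering equation at an optimal pair may be singular. The analysis, however, needs a solution only for the right-hand side $I$, and the optimality conditions of the analytic center guarantee one. The resulting line gives both the error bound and the predictor estimate, each of order $\mu+\delta$. As in [7], the shrinking neighborhood is what makes these bounds $O(\mu)$, and we make no claim about a neighborhood of fixed size.
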